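# The Condition Number of Approximate Mixed Packing and Covering

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how sensitive an approximate solution to a linear program with non-negative coefficients must be to errors in those coefficients. Let $N$ be the number of variables plus constraints.

We give a rule for choosing a $(1+\epsilon)$-approximate solution so that relative errors of $\delta$ in the coefficients cause a root-mean-square relative change of $O(\delta\sqrt{\log N}/\epsilon)$ in the variables. This bound holds for every matrix and is optimal up to a constant factor. A parallel algorithm computes the chosen solution in $\epsilon^{-3}$ times polylogarithmically many linear-work iterations.

No rule protects every variable. For the worst variable, the best possible amplification of errors is $\sqrt N/\epsilon$, up to logarithmic factors, once $\epsilon$ is below roughly $1/\log N$. It exceeds every power of $\log N$ for every constant approximation ratio. Both phenomena occur in x-ray tomography, the second with just three snapshots.

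## 1. Background

A *mixed packing and covering problem* is a linear program whose coefficients and variables are all non-negative. Young [20] showed how to solve such problems approximately in time independent of the *width*, that is, of the sizes of the coefficients. He built on Luby and Nisan's algorithm for pure packing and covering [15]. Later work reduced the total work to nearly linear [21] and the parallel time to $\tilde O(\epsilon^{-3})$ [16]. For pure problems the parallel time is now $\tilde O(\epsilon^{-1})$ [6].

Young's closing example is x-ray tomography. He observes that standard reconstruction methods become ill-conditioned when the viewing directions are restricted, and suggests that approximate packing and covering might escape this. The suggestion leads to a general question. *The running time can be made independent of the matrix. Can the sensitivity of the answer be made independent of it too?*

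Exact solutions offer no such guarantee. The minimizer of $c_1x_1+c_2x_2$ subject to $x_1+x_2\ge1$ jumps when $c_1$ passes $c_2$. The classical perturbation bounds of Hoffman [11] and Renegar [18] depend on constants of the instance that can be arbitrarily large. An approximation algorithm, however, has many solutions to choose from, and it might choose among them smoothly.

The closest work we know is on *Lipschitz continuous algorithms* (Kumabe and Yoshida [12, 13]; Liu, Velegkas, Yoshida and Zhou [14]). It studies graph, covering and packing problems under changes to the weights, and some of it uses regularized linear programs. Fleming and Yoshida [10] prove sensitivity lower bounds for discrete solutions. Epasto et al. [9] give tradeoffs between accuracy and smoothness for choosing the largest of $n$ numbers. Bhattacharya et al. [2] bound the movement of an online packing and covering algorithm, which may remember its previous solution. As far as we know, the effect of simultaneous relative errors in all coefficients of a mixed problem has not been determined, and no matrix-independent bound was known.

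Our contribution is to answer the question with matching upper and lower bounds. The answer is yes for the root-mean-square change in the variables (Corollaries 1–3). It is no for every higher moment, and in particular for the worst variable (Corollaries 4 and 5).

We adapt several known techniques. Deriving stability from a strongly convex regularizer is standard [4], and our logarithmic objective is of Eisenberg–Gale type [7]. The analysis of our inner loop follows the relative-entropy arguments used for the EM algorithm [19] and for proportional response in markets [3, 22]. The lower bounds use an inequality of Enflo [8], the fast Walsh–Hadamard transform, and the tensor-power trick. The three-snapshot construction adapts De Loera and Onn's encoding of linear programs as three-way tables [5].

## 2. Stable Mixed Packing and Covering

We work with the optimization form of the problem, with the right-hand sides scaled to 1.

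**Approximate Mixed Packing and Covering:** Given non-negative matrices $P,C$ and $\epsilon>0$, let
$$\lambda^*=\min\{\max Px:\ Cx\ge1,\ x\ge0\}.$$
Find an *$\epsilon$-solution*: a vector $x$ with $Cx\ge1$ and $Px\le(1+\epsilon)\lambda^*$.

There are $n$ variables and $m\ge2$ constraints in all. We assume that no row of $P$ or $C$ is zero and that no column of $P$ is zero. We write $\operatorname{avg}$ for the average over the $n$ variables. Ratios of vectors are taken coordinatewise.

**Definition 1.** Two instances with the same zero pattern are at *distance* $\delta$ if $\delta$ is the largest value of $|\ln(M_{ij}/M'_{ij})|$ over corresponding non-zero coefficients. A *solver* is a function that maps each instance to a positive $\epsilon$-solution. It is *$K$-stable in the $r$-mean* if its outputs $x,x'$ on instances at distance $\delta$ always satisfy
$$\big(\operatorname{avg}|\ln(x_j/x'_j)|^r\big)^{1/r}\le K\delta.$$
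For $r=\infty$ the left side is the maximum over $j$. The *condition number* $\kappa_r(N,\epsilon)$ is the infimum of such $K$ over all solvers for instances with $m+n\le N$.

An error in a right-hand side rescales a row, so the definition covers such errors too.

Our solver smooths the problem in three ways. As in [20], it replaces the maximum and minimum over the rows by smooth functions. That alone is not enough, because two nearly identical columns can trade mass without any row noticing. So it also bends each row slightly, making packing rows convex and covering rows concave. Finally, a logarithmic barrier gives every variable a small stake in the objective.

In this section and the next, $\epsilon\le1$ and
$$p=12\ln(mn)/\epsilon\ \ge 8,\qquad\theta=1/p,\qquad\gamma=\epsilon/4.$$

**Definition 2.** For packing and covering rows respectively, let
$$\alpha_i(x)=\Big(\sum_j(P_{ij}x_j)^{1+\theta}\Big)^{\frac1{1+\theta}},\qquad\beta_i(x)=\Big(\sum_j(C_{ij}x_j)^{1-\theta}\Big)^{\frac1{1-\theta}}.$$
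Let $a(x)=(\sum_i\alpha_i^p)^{1/p}$ and $b(x)=(\sum_i\beta_i^{-p})^{-1/p}$. The *center* $\hat x$ is the minimizer over $x>0$ of
$$F(x)=(1+\gamma)\,a(x)^p/p-\ln b(x)-\gamma\operatorname{avg}\ln x_j.$$
The solver returns $x^{\rm out}=n^{2\theta}\,\hat x/b(\hat x)$.

The usual comparisons between norms give
$$n^{-\theta}\max Px\le a(x)\le m^\theta\max Px,\qquad m^{-\theta}\min Cx\le b(x)\le n^{2\theta}\min Cx.\tag1$$

The *share* of variable $j$ in row $i$ is $\pi_{ij}=(P_{ij}x_j/\alpha_i)^{1+\theta}$ for a packing row and $\pi_{ij}=(C_{ij}x_j/\beta_i)^{1-\theta}$ for a covering row. The shares in each row sum to 1.

Packing rows have weights $y_i=\alpha_i^p$, and covering rows have weights $z_i(x)=(b/\beta_i)^p$. The latter sum to 1. Sums weighted by $y$ run over packing rows, and sums weighted by $z$ run over covering rows. For any probability vector $z$, define
$$\mathsf{cost}_j(x)=\sum_iy_i\pi_{ij},\qquad\mathsf{gain}_j(x,z)=\frac{\sum_iz_i\pi_{ij}+\gamma/n}{1+\gamma}.$$
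The costs sum to $a(x)^p$ and the gains sum to 1.

**Lemma 1 (tangent planes).** *Let $x>0$, $x'\ge0$ and $s=x'/x$. With all shares and weights evaluated at $x$,*
$$\sum_j\mathsf{cost}_j\,s_j\le a(x)^{p-1}a(x'),\qquad\sum_j\pi_{ij}s_j\ge\frac{\beta_i(x')}{\beta_i(x)},\qquad\sum_iz_i(x)\frac{\beta_i(x')}{\beta_i(x)}\ge\frac{b(x')}{b(x)}.$$
*The middle inequality holds for each covering row $i$.*

**Proof.** The function $a$ is convex, each $\beta_i$ is concave, and $b$ is a concave function of $(\beta_i)$. All are homogeneous of degree one, so their tangent planes pass through the origin. Each inequality compares one of these functions with its tangent plane at $x$. ∎

**Lemma 2.** *$F$ has a positive definite Hessian and a unique minimizer $\hat x$. The minimizer is characterized by $\mathsf{cost}_j(\hat x)=\mathsf{gain}_j(\hat x,z(\hat x))$ for all $j$, and it satisfies $a(\hat x)=1$.*

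**Proof.** Write $\mathrm E_i,\mathrm{Var}_i,\mathrm{Cov}_i$ for moments over $j$ drawn from the shares of row $i$. Write $\mathrm{Var}_z,\mathrm{Cov}_z$ for moments over $i$ drawn from $z(x)$.

Fix a vector $h$ and put $u_i=\mathrm E_ih$. Differentiating along the line $x_j(1+\sigma h_j)$ at $\sigma=0$ gives
$$\alpha_i'/\alpha_i=u_i,\quad\alpha_i''/\alpha_i=\theta\,\mathrm{Var}_ih,\qquad\beta_i'/\beta_i=u_i,\quad\beta_i''/\beta_i=-\theta\,\mathrm{Var}_ih.$$
Hence the first derivative of $F$ along this line is
$$(1+\gamma)\sum_iy_iu_i-\sum_iz_iu_i-\gamma\operatorname{avg}h_j=(1+\gamma)\sum_j(\mathsf{cost}_j-\mathsf{gain}_j)h_j,\tag2$$
and the second derivative is
$$Q(h)=(1+\gamma)\sum_iy_i\big[(p-1)u_i^2+\theta\,\mathrm{Var}_ih\big]+\sum_iz_i\big[u_i^2+\theta\,\mathrm{Var}_ih\big]+p\,\mathrm{Var}_zu+\gamma\operatorname{avg}h_j^2.\tag3$$
This is positive for $h\ne0$.

Since $a(x)=\Omega(\max x)$ and $b(x)=O(\max x)$ for a fixed instance, $F$ tends to infinity at infinity and at the boundary of the orthant. So a unique minimizer exists, and it is the point where (2) vanishes for all $h$. Taking $h=1$ gives $a(\hat x)=1$. ∎

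First we check that the smoothing costs little accuracy.

**Lemma 3.** *$Cx^{\rm out}\ge1$ and $Px^{\rm out}\le e^{\epsilon/2}\lambda^*\le(1+\epsilon)\lambda^*$.*

**Proof.** The first claim follows from (1). For the second, let $x'$ be an optimal solution rescaled so that $a(x')=1$, and let $s=x'/\hat x$. By Lemmas 1 and 2,
$$1+\gamma\ \ge\ (1+\gamma)\sum_j\mathsf{cost}_js_j\ =\ (1+\gamma)\sum_j\mathsf{gain}_js_j\ \ge\ b(x')/b(\hat x).$$
By (1), $1/b(x')\le m^{2\theta}\lambda^*$ and $\max P\hat x\le n^\theta$. Thus
$$\max Px^{\rm out}\le(1+\gamma)(mn)^{3\theta}\lambda^*\le e^{\epsilon/2}\lambda^*.\qquad∎$$

Why should the center be stable? A perturbation pushes on it through the row weights and through the shares, and (3) contains a square that resists each push. These squares carry the same row weights as the pushes, and the weights have constant total. So the coefficients of the matrix drop out of the bound.

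**Lemma 4.** *The solver is $(16\sqrt{\ln(mn)}/\epsilon)$-stable in the 2-mean.*

**Proof.** Join two instances at distance $\delta$ by the path $M_{ij}\exp(te_{ij})$, $0\le t\le1$, where $|e_{ij}|\le\delta$. By Lemma 2 and the implicit function theorem, the center moves smoothly with $t$. Let $h=\frac d{dt}\ln\hat x$ and $\bar e_i=\sum_j\pi_{ij}e_{ij}$.

With $x$ held fixed, the derivatives in $t$ are
$$\dot y_i=p\,y_i\bar e_i,\qquad\dot z_i=-p\,z_i\Big(\bar e_i-\sum_{i'}z_{i'}\bar e_{i'}\Big),\qquad\dot\pi_{ij}=(1\pm\theta)\pi_{ij}(e_{ij}-\bar e_i),$$
with the plus sign for packing rows. So the derivative of (2) in $t$, with $x$ and $h$ held fixed, is
$$R(h)=(1+\gamma)\sum_iy_i\big[p\,\bar e_iu_i+(1+\theta)\mathrm{Cov}_i(e_i,h)\big]+p\,\mathrm{Cov}_z(\bar e,u)-(1-\theta)\sum_iz_i\mathrm{Cov}_i(e_i,h).$$
The gradient of $F$ vanishes at the center for every $t$. Differentiating this identity and multiplying by $d\hat x/dt$ gives $Q(h)+R(h)=0$.

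We have $|\bar e_i|\le\delta$, and each covariance above is at most $\delta$ times the standard deviation of its second argument in absolute value. Pair each term of $R$ with the matching square in $Q$, and use $Bw-Aw^2\le B^2/4A$. Since $\sum y_i=\sum z_i=1$, the two unpaired terms of $Q$ satisfy
$$\gamma\operatorname{avg}h_j^2+\sum_iz_iu_i^2\ \le\ \delta^2\Big[(1+\gamma)\Big(\frac{p^2}{4(p-1)}+\frac{(1+\theta)^2p}4\Big)+\frac p4+\frac p4\Big]\ \le\ 2p\,\delta^2.$$

Thus the 2-mean of $h$ is at most $\delta\sqrt{2p/\gamma}$. Also
$$\Big|\frac d{dt}\ln b(\hat x)\Big|=\Big|\sum_iz_i(\bar e_i+u_i)\Big|\le\delta(1+\sqrt{2p}).$$
So the 2-mean of $\frac d{dt}\ln x^{\rm out}$ is at most $\delta(\sqrt{2p/\gamma}+\sqrt{2p}+1)\le16\,\delta\sqrt{\ln(mn)}/\epsilon$. Integrate over $t$. ∎

For $r\ge2$, the $r$-mean of $n$ numbers is at most $n^{1/2-1/r}$ times their 2-mean. This gives our upper bound.

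**Corollary 1.** *For $2\le r\le\infty$ and $\epsilon\le1$,*
$$\kappa_r(N,\epsilon)=O\big(N^{1/2-1/r}\sqrt{\log N}/\epsilon\big).$$

## 3. Parallel Algorithm

Next we compute $x^{\rm out}$ to within a factor $e^{\pm\eta}$ in every coordinate. The running time depends only polylogarithmically on $1/\eta$. We count arithmetic operations, exponentials and logarithms at unit cost.

The algorithm is shown in Fig. 1. Each phase freezes the covering weights and rescales all variables in parallel until no gain noticeably exceeds its cost. The weights are then updated once.

> **in:** $P,C,\epsilon$, and a precision $\eta\le\epsilon/6$
> **out:** an $\epsilon$-solution within a factor $e^{\pm\eta}$ of $x^{\rm out}$ in every coordinate
>
> 1. Let $\tau\leftarrow\gamma\eta^2/(48pn)$, and let $z$ be uniform on the covering rows.
> 2. Repeat $\lceil(p+1)\ln(m/\tau)\rceil+1$ times: *— one phase*
> 3. &emsp;Set $x_j\leftarrow1/(mn\max_iP_{ij})$ for each $j$.
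> 4. &emsp;While some $j$ has $\mathsf{gain}_j(x,z)>e^\tau\mathsf{cost}_j(x)$ do:
> 5. &emsp;&emsp;Set $x_j\leftarrow x_j\,(\mathsf{gain}_j/\mathsf{cost}_j)^\theta$ for all $j$ at once. *— see Lemma 5*
> 6. &emsp;Set $z_i\leftarrow(z_i/\beta_i(x))^{p/(p+1)}$ and normalize $z$. *— see Lemma 6*
> 7. Return $n^{2\theta}x/b(x)$.

**Figure 1.** Parallel algorithm for the stable solution.

For a probability vector $z$, let
$$U_z(x)=\sum_iz_i\ln\beta_i(x)+\gamma\operatorname{avg}\ln x_j.$$
As in Lemma 2, the function $(1+\gamma)a^p/p-U_z$ has a unique minimizer $x^z$. It is characterized by $\mathsf{cost}_j=\mathsf{gain}_j(\cdot,z)$, and it has $a(x^z)=1$. Consequently $x^z$ maximizes $U_z$ subject to $a\le1$. For $\hat z=z(\hat x)$ we have $x^{\hat z}=\hat x$.

We will use the function $\Delta(s)=s-1-\ln s$, which satisfies $\Delta(s)\ge\frac13\min\{1,\ln^2s\}$.

**Lemma 5.** *Throughout the algorithm $a(x)\le1$. Each phase executes line 5 $O(p^2\log(1/\tau))$ times.*

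**Proof.** After line 3, $a(x)\le1$ by (1). Line 5 multiplies each $x_j$ by $w_j=(\mathsf{gain}_j/\mathsf{cost}_j)^\theta$. By Jensen's inequality, the new value of $\alpha_i^p$ is
$$y_i(\mathrm E_iw^{1+\theta})^{p/(1+\theta)}\le y_i\,\mathrm E_iw^p.$$
So the new value of $a^p$ is at most $\sum_j\mathsf{cost}_jw_j^p=\sum_j\mathsf{gain}_j=1$.

Now fix a phase, and mark values at $x^z$ with a star. Let $q_j=\mathsf{cost}^*_j=\mathsf{gain}^*_j$, a probability vector. Let $s=x^z/x$, and define
$$V=\sum_jq_j\ln s_j.$$
Initially $V\le\ln(mn)$, because $P_{ij}x^z_j\le a(x^z)=1$. Line 5 changes $V$ by
$$\theta\Big[\sum_jq_j\ln\frac{\mathsf{cost}_j}{q_j}+\sum_jq_j\ln\frac{q_j}{\mathsf{gain}_j}\Big].$$

By Jensen's inequality and Lemma 1, the first sum is at most $\ln(\sum_j\mathsf{cost}_js_j)-V\le-V$. By the log-sum inequality, $1+\gamma$ times the second sum is at most
$$\sum_{i,j}z_i\pi^*_{ij}\ln\frac{\pi^*_{ij}}{\pi_{ij}}=(1-\theta)\sum_iz_i\Big[\sum_j\pi^*_{ij}\ln s_j-\ln\frac{\beta^*_i}{\beta_i}\Big]=(1-\theta)\big[(1+\gamma)V-U_z(x^z)+U_z(x)\big].$$
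Since $U_z(x)\le U_z(x^z)$, the second sum is at most $(1-\theta)V$. Thus the new value of $V$ is at most $(1-\theta^2)V$.

Lemma 1 at $x^z$ gives $\sum_jq_j/s_j\le1$. Hence $V\ge\sum_jq_j\Delta(1/s_j)$, where every $q_j\ge\gamma/2n$. After $O(p^2\log(1/\tau))$ steps, therefore, $|\ln s_j|\le\tau/2p$ for all $j$.

At that point each $y_i$ is within a factor $e^{\tau/2}$ of $y^*_i$, and each share is within a factor $e^{(1+\theta)\tau/p}$ of its starred value. Since $p\ge8$, every $\mathsf{gain}_j\le e^\tau\mathsf{cost}_j$, and the loop ends. ∎

**Lemma 6.** *At the end of the last phase, $|\ln(\hat x_j/x_j)|\le\eta/2$ for all $j$.*

**Proof.** Consider the end of any phase. Let $s=\hat x/x$, $\hat\beta_i=\beta_i(\hat x)$ and $Y=\sum_iz_i\hat\beta_i/\beta_i$. By Lemma 1 and the stopping rule,
$$Y+\gamma\operatorname{avg}s_j\le(1+\gamma)\sum_j\mathsf{gain}_js_j\le(1+\gamma)e^\tau.$$
So $\ln Y\le Y-1\le3\tau+\gamma(1-\operatorname{avg}s_j)$. Also, $U_{\hat z}(x)\le U_{\hat z}(\hat x)$ says that
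$$\sum_i\hat z_i\ln(\beta_i/\hat\beta_i)\le\gamma\operatorname{avg}\ln s_j.$$

Let $\omega=p/(p+1)$. The product $\hat z_i^{1-\omega}\hat\beta_i^{\,\omega}$ does not depend on $i$. So the new weights $z^+_i$ in line 6 are proportional to $(z_i\hat\beta_i/\beta_i)^\omega\,\hat z_i^{1-\omega}$. By Hölder's inequality these quantities sum to at most $Y^\omega$. Writing $H(z)=\sum_i\hat z_i\ln(\hat z_i/z_i)\ge0$, we get
$$H(z^+)\le\omega\Big[H(z)+\sum_i\hat z_i\ln\frac{\beta_i}{\hat\beta_i}+\ln Y\Big]\le\omega\big[H(z)+3\tau-\gamma\operatorname{avg}\Delta(s_j)\big].\tag4$$

Initially $H\le\ln m$. By (4), at the start of the last phase $H\le\tau+3p\tau$. Applying (4) to that phase, and using $H(z^+)\ge0$, gives $\gamma\operatorname{avg}\Delta(s_j)\le4p\tau$. So each $\Delta(s_j)\le\eta^2/12$, and the claim follows. ∎

The function $b$ is monotone and homogeneous, so the output is within a factor $e^{\pm\eta}$ of $x^{\rm out}$. It satisfies $Cx\ge1$ by (1), and $Px\le e^{\epsilon/2+\eta}\lambda^*\le(1+\epsilon)\lambda^*$ by Lemma 3.

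**Corollary 2.** *The algorithm returns an $\epsilon$-solution after*
$$O\big(\epsilon^{-3}\log^3(mn)\log^2(mn/\eta)\big)$$
*iterations. Each iteration takes logarithmic parallel time, and work linear in the number of non-zero coefficients. On instances at distance $\delta$, the logarithms of the outputs differ in the 2-mean by at most $16\,\delta\sqrt{\ln(mn)}/\epsilon+2\eta$.*

The dependence on $\epsilon$ matches that of [16], which makes no stability guarantee. No binary search for $\lambda^*$ is needed.

## 4. Lower Bounds

The bounds in this section hold for every solver, however slow. They use only the absolute changes in variables truncated at a constant, so they do not depend on very small variables.

### 4.1 The Root-Mean-Square Change

The idea is to hide $k$ bits in the right-hand sides. Each bit affects each row only slightly, yet any solution must reveal most of the bits.

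**Lemma 7.** *On instances with $2k$ variables and $2^k+k$ constraints, a solver that is $K$-stable in the 2-mean has $K\ge\sqrt k/(12\epsilon)$.*

**Proof.** Fix $s\in\{\pm\}^k$. The variables are $x_{j,+}$ and $x_{j,-}$ for $j\le k$, and the covering constraints are $x_{j,+}+x_{j,-}\ge1$. For each $w\in\{\pm\}^k$ there is a packing row
$$\frac{\sum_j\big(x_{j,w_j}+(1+4\epsilon)x_{j,-w_j}\big)}{k+4\epsilon\,d(w,s)},$$
where $d$ is Hamming distance.

Setting $x_{j,s_j}=1$ and $x_{j,-s_j}=0$ makes every packing row equal to 1. So in an $\epsilon$-solution the row $w=s$ is at most $1+\epsilon$. This forces $\sum_jx_{j,-s_j}\le k/4$.

Let $\Phi_j(s)=\min\{1,x_{j,+}\}$, where $x$ is the solver's output for $s$. Then $\sum_j|\Phi_j(s)-\Phi_j(-s)|\ge k/2$, so $\|\Phi(s)-\Phi(-s)\|_2^2\ge k/4$.

Let $s^j$ be $s$ with bit $j$ flipped. The instances for $s$ and $s^j$ are at distance at most $4\epsilon/k$, so
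$$\|\Phi(s)-\Phi(s^j)\|_2^2\le2kK^2(4\epsilon/k)^2.$$
Enflo's inequality [8] states that, for uniformly random $s$,
$$\mathrm E\|\Phi(s)-\Phi(-s)\|_2^2\le\sum_j\mathrm E\|\Phi(s)-\Phi(s^j)\|_2^2.$$
(In the Fourier basis, the left side is $4\sum_{|I|\text{ odd}}\|\hat\Phi(I)\|^2$ and the right side is $4\sum_I|I|\,\|\hat\Phi(I)\|^2$.) Hence $k/4\le32K^2\epsilon^2$. ∎

**Corollary 3.** *For $N\ge5$ and $\epsilon\le1$, $\kappa_2(N,\epsilon)=\Theta(\sqrt{\log N}/\epsilon)$.*

### 4.2 The Worst Variable

Here we force the solver to compute a Walsh–Hadamard transform. The transform preserves Euclidean length, so the errors allowed in the constraints accumulate slowly. But it can concentrate a tiny change in every input onto a single output.

The solver need not get any particular output right. The next lemma shows that being right on average already forces instability.

**Lemma 8.** *Let $H$ be a $k\times k$ matrix with entries $\pm1/\sqrt k$, and let $g$ be a standard Gaussian vector. Suppose each coordinate of a bounded map $v:\mathbb R^k\to\mathbb R^k$ is $\Lambda$-Lipschitz with respect to $\|\cdot\|_\infty$. Then $\mathrm E\langle Hg,v(g)\rangle\le\Lambda\sqrt k$.*

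**Proof.** By Gaussian integration by parts, $\mathrm E[(Hg)_jv_j(g)]$ is the expected derivative of $v_j$ in the direction of row $j$ of $H$. This is at most $\Lambda/\sqrt k$. Sum over $j$. ∎

The *butterfly* of depth $D$ has layers $0,\dots,D$, each with $k=2^D$ wires. Let $W=k(D+1)$ be the number of wires. Layer $\ell$ pairs the wires of layer $\ell-1$ whose indices differ in bit $\ell$, and maps their values $(G_w,G_{w'})$ to $(G_w\pm G_{w'})/\sqrt2$.

Each layer is an orthogonal map. The composition $H$ of all layers has entries $\pm1/\sqrt k$. We write $G^\ell$ for the vector of values in layer $\ell$. If $G^0$ is a standard Gaussian vector, so is every $G^\ell$.

A *covering instance* is one with a single packing row, which we call the objective.

**Lemma 9.** *Suppose $\epsilon\le1/9$ and $(D+1)\,\epsilon\ln(1/\epsilon)\le1/96$. On covering instances with $m+n\le5W$, a solver that is $K$-stable in the $\infty$-mean has*
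$$K\ge\frac{2^{D/2}}{768\,(D+1)\,\epsilon\ln(1/\epsilon)}.$$

**Proof.** Let $S=2\sqrt{\ln(1/\epsilon)}$ and $\mu=8\epsilon S(D+1)$, so that $\mu S\le1/3$. Feed a standard Gaussian vector to the butterfly. Let $\bar G_w$ be $G_w$ clipped to $[-S,S]$, and let $T=\sum_w|G_w-\bar G_w|$. Then
$$\mathrm E\,T\le We^{-S^2/2}=\epsilon^2W\qquad\text{and}\qquad\mathrm E\,\bar G_w^2\ge1/2.$$

First we describe the instance. Each wire $w$ has variables $x_{w,+},x_{w,-}$ and the constraint $x_{w,+}+x_{w,-}\ge1$. Each gate $G_o=(G_w+\sigma G_{w'})/\sqrt2$, where $\sigma=\pm1$, has two constraints:
$$x_{o,-s}+(x_{w,s}+x_{w',\sigma s})/\sqrt2\ \ge\ (1+\sqrt2)/2\qquad(s=\pm).$$
In the objective, $x_{w,\pm}$ has coefficient $1\mp\mu\bar G_w$ if $w$ is in layer $D$, and coefficient 1 otherwise.

Write $v_w=x_{w,+}-x_{w,-}$ and $\xi_w=x_{w,+}+x_{w,-}-1$. Let $\rho_o=v_o-(v_w+\sigma v_{w'})/\sqrt2$ be the error at gate $o$. In these terms the constraints say
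$$\xi_w\ge0,\qquad|\rho_o|\le\xi_o+(\xi_w+\xi_{w'})/\sqrt2,$$
and the objective is $W+\sum_w\xi_w-\mu\langle\bar G^D,v^D\rangle$.

Next we bound the optimum. Take $v=\bar G/S$, with $\xi_o=|\rho_o|$ at the gates and $\xi=0$ in layer 0. This is feasible. Each wire feeds at most two gates, so $\sum|\rho_o|\le3T/S$. Hence the objective value of any $\epsilon$-solution is at most
$$W+\epsilon W+6T/S-\mu\|\bar G^D\|_2^2/S.\tag5$$

Now take the solver's output and truncate every variable at 2. This keeps it feasible and does not increase the objective. We then have $|v_w|\le2$, $|\rho_o|\le5$ and $\sum|\rho_o|\le3\sum\xi_w$. Because the layers are orthogonal,
$$\langle G^D,v^D\rangle=\langle G^0,v^0\rangle+\sum_oG_o\rho_o.$$
It follows that
$$\langle\bar G^D,v^D\rangle\le\langle G^0,v^0\rangle+3S\sum_w\xi_w+7T.$$
Since $3\mu S\le1$, the objective value is at least $W-\mu\langle G^0,v^0\rangle-7\mu T$. Compare this with (5) and take expectations. As $6/S+7\mu\le9$,
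$$\mathrm E\langle G^0,v^0\rangle\ \ge\ \frac k{2S}-\frac{\epsilon W+9\epsilon^2W}\mu\ \ge\ \frac k{4S}.$$

Finally, the instance is a function of $G^D$. Changing $G^D$ by $\zeta$ in $\|\cdot\|_\infty$ moves the instance a distance at most $3\mu\zeta/2$. A truncated variable changes by at most twice the change in the logarithm of the original variable. So each coordinate of $v^0$ is a $6K\mu$-Lipschitz function of $G^D$. Since $G^0=H^{\mathsf T}G^D$, Lemma 8 gives $k/4S\le6K\mu\sqrt k$, which is the stated bound. ∎

Choose the largest $D$ with $5W\le N$. The maximum of $n$ numbers is at most $n^{1/r}$ times their $r$-mean, so Lemma 9 bounds every $\kappa_r$.

**Corollary 4.** *Suppose $\epsilon\le1/9$ and $\epsilon\ln(1/\epsilon)\le1/(96\log_2N)$. Then for $2\le r\le\infty$ and large $N$,*
$$\kappa_r(N,\epsilon)=\Omega\Big(\frac{N^{1/2-1/r}}{\epsilon\,\log(1/\epsilon)\,\log^{3/2}N}\Big).$$

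This matches Corollary 1 up to logarithmic factors. In particular, $r=2$ is the largest exponent for which a bound polynomial in $\log N$ and $1/\epsilon$ is possible.

## 5. Reducing Fine Approximation to Coarse

Lemma 9 needs $\epsilon$ to be small. In this section we show that a stable solver with a poor approximation ratio yields a stable solver with a good one. The lower bound then extends to every constant ratio.

**Lemma 10.** *Let $R\ge2$, and let $t\ge1$ be an integer. Suppose a solver with ratio $1+\epsilon=R$ is $K$-stable in the $\infty$-mean on covering instances of size at most $2N^t$. Then covering instances of size at most $N$ have a solver with ratio $R^{2/t}$ that is $O((K+1)t^3\log N)$-stable in the $\infty$-mean.*

**Proof.** Given an objective $c$ and a covering matrix $C$, apply the solver to the tensor powers $c^{\otimes t}$ and $C^{\otimes t}$. Tensor powers of feasible vectors are feasible. So the output $X$ satisfies $C^{\otimes t}X\ge1$ and $c^{\otimes t}\cdot X\le R(\lambda^*)^t$.

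For each position $s\le t$ and each tuple of rows $I=(i_{s+1},\dots,i_t)$, define a positive vector $x^{s,I}$ by
$$x^{s,I}_j=\sum_{J:\,j_s=j}X_J\prod_{\ell<s}c_{j_\ell}\prod_{\ell>s}C_{i_\ell j_\ell}.$$
Let $V_s=\min_Ic\cdot x^{s,I}$ and $V_0=1$. Then $Cx^{s,I}\ge V_{s-1}$. Indeed, the $i$th entry of $Cx^{s,I}$ equals $c\cdot x^{s-1,(i,I)}$ if $s>1$, and it is an entry of $C^{\otimes t}X$ if $s=1$. Since $V_t\le R(\lambda^*)^t$, some $s$ has $V_s/V_{s-1}\le R^{1/t}\lambda^*$.

Call the vectors $x^{s,I}/\min Cx^{s,I}$ the *candidates*. All are feasible, there are $M\le tN^t$ of them, and one has objective value at most $R^{1/t}\lambda^*$.

Return the average of the candidates, giving a candidate of value $f$ weight proportional to $f^{-q}$, where $q=t\log_2(2M)$. By Hölder's inequality, the value of this average is
$$\frac{\sum f^{1-q}}{\sum f^{-q}}\le M^{1/q}\min f\le R^{2/t}\lambda^*.$$

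It remains to check stability. Moving the instance a distance $\delta$ moves its tensor power a distance at most $t\delta$. Sums and minima of positive numbers do not amplify relative changes. So the logarithms of the candidates' coordinates and values change by $O((K+1)t\delta)$. The logarithms of the normalized weights change by at most $2q$ times that, and $q=O(t^2\log N)$. ∎

Fix $R$. For large $D$, choose $\epsilon=\Theta(1/(D\log D))$ to satisfy the hypothesis of Lemma 9. Choose $t=O(D\log D)$ so that $R^{2/t}\le1+\epsilon$. The tensor powers then have size $2^{O(D^2\log D)}$, and Lemmas 9 and 10 give $K+1\ge2^{D/2}/D^{O(1)}$.

**Corollary 5.** *For every constant $\epsilon>0$, however large,*
$$\kappa_\infty(N,\epsilon)\ge2^{\Omega(\sqrt{\log N/\log\log N})}.$$
*This holds even for pure covering problems.*

## 6. Example: X-Ray Tomography

In the model of [20], an object is divided into cells, and cells known to be empty are deleted. The $n$ remaining cells have unknown densities $x$. The x-rays give positive measurements $d=Ax$ with $A\ge0$. A *reconstruction* from $d$ is a vector $x$ with $d\le Ax\le(1+\epsilon)d$.

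Apply our solver with $P_{ij}=C_{ij}=A_{ij}/d_i$. If the measurements come from some object, then $\lambda^*=1$ and the output is a reconstruction. If they are within a factor $e^{\pm\delta}$ of such measurements, then $\lambda^*\le e^{2\delta}$.

By Lemma 4, errors at distance $\delta$ in the measurements or in $A$ change the output by $O(\delta\sqrt{\log N}/\epsilon)$ in the 2-mean. By Chebyshev's inequality, only an $O(\delta^2\log N/\epsilon^2)$ fraction of the cells can change by a factor of two. This holds for every set of viewing directions. In this sense Young's suggestion is correct. The guarantee concerns the stability of the reconstruction; the data need not determine the object.

Individual cells cannot be protected, even when $A$ is known exactly. For binary images, instability with three or more directions was shown by Alpers, Gritzmann and Thorens [1]. The next lemma concerns real densities and allows a free choice among approximate reconstructions.

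**Lemma 11.** *There is a constant $c>0$ such that, for infinitely many $n$, some set of $n$ cells in a cubic grid has the following property. Suppose the measurements are the sums along the lines parallel to the three axes, and $\epsilon\le c/\log^{3/2}n$. Then any reconstruction rule that is $K$-stable in the $\infty$-mean on exact measurements has $K=\Omega(\sqrt{n/\log n})$.*

**Proof.** First we write the butterfly as a system with 0/1 coefficients. Take $D$ even and merge the layers in pairs. Each gate then has the form $G_o=\frac12\sum_w\sigma_wG_w$, with four inputs and signs $\sigma_w$. Give each wire three variables $x_{w,+},x_{w,-},x'_{w,-}$, and impose
$$x_{w,+}+x_{w,-}=1,\qquad x_{w,+}+x'_{w,-}=1,\qquad x_{o,-}+x'_{o,-}+\sum_wx_{w,\sigma_w}=3.$$
For each input wire add the equation $x_{w,+}=(1+g_w/S)/2$, where $g=G^0$ and $S=8\sqrt{\ln k}$.

Call $g$ *good* if every $|G_w|\le S/2$. A standard Gaussian vector is good with probability at least $1-k^{-6}$. For good $g$ the system has a solution with $x_{w,+}=(1+G_w/S)/2$ and all variables in $[\frac14,\frac34]$.

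Next we realize the system by x-rays. List each equation twice, so that each variable occurs in at least two and at most $O(1)$ equations. Number the equations and the variables from 1. Suppose variable $j$ occurs in equations $i_1,\dots,i_f$. With subscripts taken cyclically, use the following cells:

- *main* cells $(i_s,i_s,j)$, of density $x_j$;
- *corner* cells $(i_s,i_{s+1},j)$, of density $1-x_j$;
- a cell $(i,i',0)$ whenever some corner lies above it, of density $\sum x_j$, summed over those corners.

There are $n=\Theta(kD)$ cells. The lines that meet them have the following masses:

- A line within level $j\ge1$ has mass 1.
- The vertical line over $(i,i)$ has mass equal to the right-hand side of equation $i$. So does the line in level 0 with first coordinate $i$, and the one with second coordinate $i$.
- Every other vertical line has mass equal to its number of corners.

Thus changing a good $g$ to a good $g'$ moves the measurements a distance $O(\|g-g'\|_\infty/S)$.

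In any reconstruction, consecutive main cells in level $j$ differ by at most $\epsilon$. So reading $x_j$ from a fixed main cell of that level satisfies every equation to within $O(\epsilon)$. Put $v_w=2x_{w,+}-1$. Each layer is orthogonal and adds an error of $O(\epsilon)$ per wire. Hence, for small enough $c$,
$$\|v^D-Hg/S\|_2=O(\epsilon D\sqrt k)\le\sqrt k/4S.$$

On good $g$, each coordinate of $v^D$ lies in $[-2,2]$ and is $O(K/S)$-Lipschitz in $\|\cdot\|_\infty$. A real-valued Lipschitz function extends from any subset of a metric space with the same constant [17]. Extend each coordinate to all $g$, and clip it to $[-2,2]$.

For good $g$,
$$\langle Hg,v^D\rangle\ge\|g\|_2^2/S-\|g\|_2\sqrt k/4S,$$
and the right side has expectation at least $3k/4S$ over all $g$. By the Cauchy–Schwarz inequality, the remaining $g$ change the expectation of either side by $O(1)$. So $\mathrm E\langle Hg,v^D\rangle\ge k/2S$ for large $k$. Lemma 8 now gives $K=\Omega(\sqrt k)=\Omega(\sqrt{n/\log n})$. ∎

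## 7. Final Remarks

Open problem: determine $\kappa_\infty(N,\epsilon)$ for constant $\epsilon$. Corollaries 1 and 5 place it between $2^{\Omega(\sqrt{\log N/\log\log N})}$ and $O(\sqrt{N\log N})$, and we do not know which is closer to the truth.

It would also be useful to know which matrices allow every variable to be stable, and whether the center can be computed in $\tilde O(1/\epsilon)$ parallel iterations.

Section 2 uses only that $\operatorname{avg}$ is an average with positive weights. So for any weights fixed in advance, there is a solver with the bound of Lemma 4 in the weighted 2-mean. In particular, any $k$ chosen variables can each be made $O(\sqrt{k\log N}/\epsilon)$-stable.
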